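# Robust Multidimensional Pricing: Minimax Regret over Arbitrary Compact Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

A seller faces one buyer with quasilinear utility, knows only that his valuation lies in an uncertainty set, and minimizes her worst-case regret. Koçyiğit, Rujeerapaiboon and Kuhn solved this problem for additive values in a box anchored at the origin. We construct an optimal mechanism for every compact uncertainty set and every compact set of outcomes, with or without lotteries and without assuming additivity. Among the price schedules under which every buyer type pays at least his first-best surplus, one is pointwise smallest, and an explicit descending-price recursion converges to it uniformly. Its price for the empty bundle is the minimax regret, and subtracting this amount from all prices gives an optimal mechanism. When the uncertainty set is a product and values add up across the factors, the schedule is additive. Separate selling is then optimal even if lotteries are prohibited, and Carroll's separation theorem extends to deterministic mechanisms. For a unit-demand buyer whose values lie in a finite union of rational polytopes, we compute optimal posted prices exactly in polynomial time, whereas computing the minimax regret with lotteries is NP-hard.

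## 1. Introduction

We ask how several goods should be priced when all that the seller ("she") knows about the buyer ("he") is a set containing his valuation. Her regret is the profit she would have earned by knowing the valuation, less the profit she actually earns. She wants its largest value over the set to be as small as possible.

Bergemann and Schlag (2008) answer this question for one good. Koçyiğit et al. (2022) answer it for an additive buyer whose values range over a box with one corner at the origin. They prove that the goods should be sold separately, using duality for randomized mechanisms and a perturbation argument for deterministic ones. Their model leaves out much of what a seller may know. Values may be bounded away from zero or tied together by linear or ellipsoidal constraints, and goods may be substitutes or complements.

Related exact solutions also rely on special structure. Koçyiğit et al. (2024) and Zhang (2022) allow several bidders, but keep additive values and boxes anchored at the origin. Zhang asks what happens with complementarities. Wang (2024) maximizes the competitive ratio given intervals for the values of items or of disjoint bundles. Che and Zhong (2021) maximize worst-case revenue under moment conditions on disjoint bundles. Drwal (2016) treats a minimax regret problem with substitutes, several buyers and interval data by mixed-integer programming.

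The most general separation result is due to Carroll (2017). If utility is additive across components and only the marginal distribution of each component type is known, then screening the components separately maximizes worst-case expected profit. Gravin and Lu (2018) add a budget for an additive buyer. Both papers allow lotteries and argue through duality and a worst-case distribution. That route is closed for deterministic mechanisms, because a worst-case distribution need not certify the optimal value. For one good with value in $[0,1]$, every distribution admits a deterministic price with expected regret at most $1/e$, yet the deterministic minimax regret is $1/2$.

Results for other objectives give little reason to expect a general solution. With a prior, optimal mechanisms are hard to compute (Daskalakis et al. 2014) and can need infinite menus (Hart and Nisan 2019). Optimal posted prices for a unit-demand buyer are NP-hard to find under an explicit prior (Guruswami et al. 2005), and also when only the marginals are known (Babaioff et al. 2020).

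Minimax regret behaves differently because a regret guarantee constrains the payment of each type individually. If two menus meet the guarantee, so does their union. One can therefore look for a cheapest menu that meets it, and build this menu from the highest payments downward. Our main results are as follows.

1. We construct an optimal mechanism for every compact set of valuations on every compact outcome space (Theorem 1). Neither set has to be convex, so one construction covers both deterministic and randomized mechanisms.

2. We prove that the construction is additive over product environments (Theorem 2). This contains both separation results of Koçyiğit et al. (2022). It also gives the conclusions of Carroll (2017) and Gravin and Lu (2018) on compact spaces without requiring that lotteries be available (Corollary 1).

3. For a finite list of outcomes, we compute optimal posted prices exactly. The algorithm takes polynomial time if the uncertainty set is a finite union of rational polytopes (Theorem 3). With lotteries, the same problem is NP-hard (Theorem 5) but has an additive approximation scheme (Theorem 6).

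4. We obtain explicit answers in two models. For a unit-demand buyer with arbitrary lower and upper bounds on his values, a randomized two-part tariff is optimal (Theorem 4). For an additive buyer with a convex uncertainty set on which values cover costs, prohibiting lotteries multiplies the regret by at most $e$, and this constant is sharp (Corollary 3).

Some ingredients have precedents in other problems. Serving types one after another without attracting those already served is the idea behind least-cost separating outcomes in signaling (Riley 1979, Engers 1987, Maskin and Tirole 1992). Guesnerie and Seade (1982) relate binding incentive constraints to the ranking of types by profit. The algorithm of Section 4 is a label-setting method in the style of Dijkstra (1959).

Section 2 restates the design problem in terms of price schedules. Section 3 contains the general construction and the separation theorem. Sections 4 and 5 turn to deterministic and randomized mechanisms, respectively.

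**Notation.** Inequalities between vectors or functions hold pointwise, and $[a,b]=\{v:a\le v\le b\}$. The vector of ones is $\mathbf 1$. We abbreviate "upper semicontinuous" to usc. A maximum over the empty set equals $-\infty$.

## 2. Problem Formulation and Preliminaries

An *environment* consists of a compact metric space $\mathcal X$ of outcomes and a non-empty uncertainty set $\mathcal V$ of *types*. The space $\mathcal X$ contains a no-sale outcome $o$. A type is a continuous function $v:\mathcal X\to\mathbb R$ with $v(o)=0$. We assume that $\mathcal V$ is compact in the supremum norm, and hence equicontinuous.

Values and payments are measured net of the seller's known cost. If type $v$ receives $x$ and pays $m$, his utility is $v(x)-m$ and her profit is $m$. A fully informed seller would earn the first-best surplus
$$h(v)=\max_{x\in\mathcal X}v(x).$$

Lotteries are available only if they are included in $\mathcal X$. In our two main examples, types are vectors $v\in\mathbb R^J$, with $v(x)=x^\top v$ and $o=0$.

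- For an *additive* buyer, $\mathcal X=\{0,1\}^J$ without lotteries and $\mathcal X=[0,1]^J$ with them.
- For a *unit-demand* buyer, $\mathcal X$ consists of $0$ and the unit vectors without lotteries, and is their convex hull with them. Treating each bundle as one alternative, this model covers arbitrary valuations over bundles.

By the revelation principle, it suffices to consider direct mechanisms.

**Definition 1 (Mechanism).** A mechanism is a pair of Borel maps $q:\mathcal V\to\mathcal X$ and $m:\mathcal V\to\mathbb R$ whose utility $U(v)=v(q(v))-m(v)$ satisfies
$$U(v)\ge v(q(w))-m(w)\quad\text{(IC)},\qquad U(v)\ge0\quad\text{(IR)}$$
for all $v,w\in\mathcal V$.

For a bounded function $g:\mathcal V\to\mathbb R$, called a *target*, define
$$z(g)=\inf_{(q,m)}\ \sup_{v\in\mathcal V}\ \big(g(v)-m(v)\big).\tag{1}$$
The minimax regret is $z^\star=z(h)$. Other targets will serve for approximation and for other notions of robustness.

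**Definition 2 (Safe tariff).** A *tariff* is a continuous function $P:\mathcal X\to\mathbb R$. An outcome is *best* for $v$ if it attains
$$u_P(v)=\max_{x\in\mathcal X}\big(v(x)-P(x)\big).$$
The tariff is *$g$-safe* if every $v\in\mathcal V$ has a best outcome $x$ with $P(x)\ge g(v)$.

A tariff may charge for $o$, so safety ignores participation. For example, the constant tariff $\sup g$ is safe. The mechanism *induced* by $P$ gives each type a most expensive best outcome $q(v)$ and charges $m(v)=P(q(v))-P(o)$.

The best-outcome correspondence has a closed graph and compact values. Hence $q$ can be chosen Borel, by the measurable maximum theorem, and $v\mapsto P(q(v))$ is usc. The induced mechanism satisfies (IC) by construction and (IR) because $u_P\ge-P(o)$.

**Lemma 1.** *(i) The mechanism induced by a $g$-safe tariff $P$ satisfies $m\ge g-P(o)$.*

*(ii) If a mechanism with utility $U$ satisfies $m\ge g-r$, then there is a $g$-safe tariff $P$ with $P(o)\le r$ and $u_P=U-r$.*

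*Consequently, $z(g)=\inf\{P(o):P\text{ is $g$-safe}\}$.*

*Proof.* Part (i) follows from the definitions. For (ii), set
$$P(x)=r+\sup_{w\in\mathcal V}\big(w(x)-U(w)\big).$$
This function is continuous by equicontinuity, and $P(o)\le r$ by (IR). We have $v(x)-P(x)\le U(v)-r$ for all $v$ and $x$. By (IC), the supremum at $x=q(v)$ is attained by $w=v$. Thus $P(q(v))=r+m(v)\ge g(v)$, and $q(v)$ is best for $v$ with utility $U(v)-r$. □

Because $P(q(\cdot))$ is usc, a target and its usc envelope have the same safe tariffs and the same value $z$. From now on, targets are taken to be usc.

## 3. Optimal Mechanism

By Lemma 1, we need a safe tariff that charges as little as possible for $o$. We will find one that charges as little as possible for every outcome at once. Informally, all prices start at $\sup g$ and fall together. The price of an outcome stops falling when a further cut would attract a type who has to pay more.

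First let $g$ be a *step target*, meaning that it takes finitely many values $t_1>\dots>t_K$. The sets $\mathcal V_k=\{v\in\mathcal V:g(v)\ge t_k\}$ are compact and increase to $\mathcal V_K=\mathcal V$. Starting from $P_0\equiv-\infty$, define for $k=1,\dots,K$
$$
\begin{aligned}
u_k(v)&=\max_{x\in\mathcal X}\Big(v(x)-\max\{P_{k-1}(x),t_k\}\Big),\\
P_k(x)&=\max_{v\in\mathcal V_k}\big(v(x)-u_k(v)\big).
\end{aligned}\tag{2}
$$
The functions $u_k$ and $P_k$ are continuous, so the maxima are attained. The following property will certify minimality in place of a dual solution.

**Definition 3 (Tight tariff).** A tariff $P$ is *$g$-tight* if

(a) $P(x)=\max_{v\in\mathcal V}(v(x)-u_P(v))$ for all $x\in\mathcal X$, and

(b) whenever $v(x)-u_P(v)>g(v)$, there is $w\in\mathcal V$ with $g(w)>g(v)$ and $w(x)-u_P(w)\ge v(x)-u_P(v)$.

The quantity $v(x)-u_P(v)$ is the price at which $v$ would switch to $x$. Condition (b) says that if this price exceeds his target, then a type with a higher target would also switch at that price.

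**Lemma 2.** *For a step target $g$, the tariff $P_K$ is $g$-safe and $g$-tight, and $P_K\le\max g$.*

*Proof.* Write $Q_k=\max\{P_{k-1},t_k\}$. From (2),
$$v(x)-u_k(v)\le P_k(x)\le Q_k(x)\qquad\forall v\in\mathcal V_k,\ x\in\mathcal X.\tag{3}$$
The second inequality gives $P_K\le t_1$ by induction.

*Step 1 (safety).* Fix $v\in\mathcal V_k$, and let $x$ attain $u_k(v)$. Both inequalities in (3) are equalities at this pair. Hence $P_k(x)\ge t_k$, and $x$ is best for $v$ under $P_k$, with utility $u_k(v)$.

If $k<K$, then $Q_{k+1}\ge P_k$, with equality at $x$. Therefore $u_{k+1}(v)=u_k(v)$, and $x$ attains this maximum too. Since $v\in\mathcal V_{k+1}$, we can repeat the argument up to round $K$. It follows that
$$u_{P_K}=u_k\quad\text{on }\mathcal V_k,\tag{4}$$
that $x$ is best for $v$ under $P_K$, and that $P_K(x)=v(x)-u_k(v)\ge t_k$.

*Step 2 (tightness).* Condition (a) follows from (2) and (4) with $k=K$. For (b), suppose that $g(v)=t_k$ and $v(x)-u_k(v)>t_k$. By (3), we have $k>1$ and $P_{k-1}(x)\ge v(x)-u_k(v)$. Choose $w\in\mathcal V_{k-1}$ attaining $P_{k-1}(x)$. Then $g(w)>g(v)$, and (4) gives the required inequality. □

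**Lemma 3.** *Let $g$ be a step target. If $P$ is $g$-tight and $P'$ is $g$-safe, then $P\le P'$.*

*Proof.* Let $\delta=\max_{\mathcal V}(u_{P'}-u_P)$. Among the maximizers, choose $v$ with the largest target. Let $x$ be best for $v$ under $P'$, with $P'(x)\ge g(v)$. Then
$$v(x)-u_P(v)=P'(x)+\delta.$$
If $\delta>0$, condition (b) provides a type $w$ with $g(w)>g(v)$ and
$$u_{P'}(w)-u_P(w)\ge w(x)-P'(x)-u_P(w)\ge\delta.$$
This contradicts the choice of $v$. Thus $u_{P'}\le u_P$. For every outcome $y$, condition (a) now gives
$$P(y)\le\max_{w\in\mathcal V}\big(w(y)-u_{P'}(w)\big)\le P'(y).\qquad\square$$

For a general target $g$ and $\varepsilon>0$, the function $g_\varepsilon=\varepsilon\lfloor g/\varepsilon\rfloor$ is a usc step target. Let $P^\varepsilon$ be the output of (2) for $g_\varepsilon$. It is reached in at most $2+(\sup g-\inf g)/\varepsilon$ rounds.

**Theorem 1.** *In every environment and for every target $g$, the following hold.*

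*(i) There is a pointwise smallest $g$-safe tariff $P^\star$, and $P^\star\le\sup g$.*

*(ii) For every $\varepsilon>0$, we have $P^\varepsilon\le P^\star\le P^\varepsilon+\varepsilon$. For a step target, (2) returns $P^\star$ exactly.*

*(iii) We have $z(g)=P^\star(o)$, and the mechanism induced by $P^\star$ is optimal in (1). It gives every type at least as much utility as any other optimal mechanism.*

*In particular, for $g=h$ the minimax regret is $P^\star(o)$, and it is attained by the prices $P^\star-P^\star(o)$.*

*Proof.* Define $P^\star$ as the pointwise infimum of the $g$-safe tariffs. Each of them is $g_\varepsilon$-safe, and so dominates $P^\varepsilon$ by Lemmas 2 and 3. Moreover, $P^\varepsilon+\varepsilon$ is $g$-safe. This proves the bounds in (ii). They show that $P^\star$ is a uniform limit of the tariffs $P^\varepsilon$, so it is continuous and at most $\sup g$. The statement about step targets follows directly from Lemmas 2 and 3.

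To prove safety, fix $v$. Choose $x_\varepsilon$ best for $v$ under $P^\varepsilon$, with $P^\varepsilon(x_\varepsilon)\ge g(v)-\varepsilon$. By uniform convergence, any cluster point $x$ as $\varepsilon\downarrow0$ is best under $P^\star$ and satisfies $P^\star(x)\ge g(v)$.

Lemma 1 now gives $z(g)=P^\star(o)$ and the optimality of the induced mechanism. If another optimal mechanism has utility $U$, apply Lemma 1(ii) with $r=P^\star(o)$. The resulting tariff dominates $P^\star$, so $U\le u_{P^\star}+P^\star(o)$. □

Each round of (2) optimizes over $\mathcal X$ and $\mathcal V$, so Theorem 1 by itself makes no claim about running time. We address computation in Sections 4 and 5.

**Definition 4 (Product environment).** The product of environments $(\mathcal X_j,\mathcal V_j)$, $j=1,\dots,J$, has outcomes $\prod_j\mathcal X_j$, no-sale outcome $(o_1,\dots,o_J)$ and types $\prod_j\mathcal V_j$, where $v(x)=\sum_jv_j(x_j)$. A mechanism is *separable* if it runs one mechanism in each factor and adds up the payments.

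A factor may itself contain many goods with an arbitrary compact uncertainty set, and it may or may not permit lotteries.

**Theorem 2.** *In a product environment, let $g(v)=\sum_jg_j(v_j)$ for targets $g_j$ with smallest safe tariffs $P_j^\star$. Then*
$$P^\star(x)=\sum_jP^\star_j(x_j)\qquad\text{and}\qquad z(g)=\sum_jz(g_j).$$
*In particular, the minimax regret is the sum of the minimax regrets of the factors, and a separable mechanism attains it.*

*Proof.* Under a sum of tariffs, the buyer optimizes factor by factor and his utilities add up. Thus $\sum_jP_j^\star$ is $g$-safe, and $P^\star\le\sum_jP_j^\star$.

For the converse, we claim that $\sum_jP_j^\varepsilon$ is tight for the step target $\sum_j(g_j)_\varepsilon$. Condition (a) follows by summation. If the strict inequality in (b) holds for the sums, it holds in some factor $j$. Replace $v_j$ by the type $w_j$ that tightness provides in this factor, and keep the other components. The resulting type satisfies (b).

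The tariff $P^\star$ is safe for this step target, so Lemma 3 gives $\sum_jP_j^\varepsilon\le P^\star$. Let $\varepsilon\downarrow0$ to obtain the first identity, and evaluate it at $o$ to obtain the second. The last claim follows because $h(v)=\sum_jh_j(v_j)$. □

Theorem 2 also applies to distributional ambiguity. Fix Borel probability measures $\mathbb P_j$ on $\mathcal V_j$, and let $\Gamma(m)$ be the infimum of $\mathbb E_{\mathbb P}[m]$ over all joint distributions $\mathbb P$ with these marginals. We use the duality theorem of Kellerer (1984): for a bounded Borel function $m$ on a finite product of compact metric spaces,
$$\Gamma(m)=\sup\Big\{\sum_j\mathbb E_{\mathbb P_j}[g_j]:\ g_j\text{ bounded and Borel},\ \sum_jg_j(v_j)\le m(v)\ \ \forall v\Big\}.\tag{5}$$
Payment rules are bounded by (IC).

**Corollary 1.** *In every product environment, the supremum of $\Gamma(m)$ over all mechanisms equals its supremum over separable mechanisms. The same holds under a cap $m\le B$ with $B\ge0$. In that case it suffices to use factor mechanisms with $0\le m_j\le B_j$, for constants satisfying $\sum_jB_j\le B$.*

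*Proof.* Take a mechanism with $m\le B$, allowing $B=\infty$, and functions $g_j$ feasible in (5). Their sum $g$ satisfies $z(g)\le0$ and $\sup g\le B$. Replace each $g_j$ by its usc envelope. This replaces $g$ by its usc envelope, so both inequalities persist, and no expectation decreases. By (5), it suffices to find a separable mechanism of the stated form whose payment is at least $g$.

If $\sup g<0$, sell nothing. Otherwise, Theorem 2 gives
$$\sum_jP_j^\star(o_j)\le0\le\sum_j\sup g_j.$$
Since $P_j^\star(o_j)\le\sup g_j$, we can choose $r_j\in[P_j^\star(o_j),\sup g_j]$ with $\sum_jr_j=0$.

The tariff $\max\{P_j^\star,r_j\}$ is $g_j$-safe. Indeed, a type whose target is at least $r_j$ can keep his choice, and any choice meets the target of the other types. This tariff equals $r_j$ at $o_j$, so its induced mechanism satisfies
$$\max\{0,g_j-r_j\}\le m_j\le B_j:=\sup g_j-r_j.$$
Summing gives $\sum_jm_j\ge g$ and $\sum_jB_j=\sup g\le B$. □

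**Remark 1.** When every factor permits lotteries, the first assertion of Corollary 1 is Carroll's (2017) theorem for compact environments, and the value identity in Theorem 2 is its counterpart for regret. For goods with zero costs, the second assertion recovers the budget splitting of Gravin and Lu (2018). What is new is the identity between tariffs and the validity of all these results for non-convex outcome sets. For instance, consider a seller who must post deterministic prices for several categories of substitutes, with values additive across categories. If she knows only the distribution of values within each category, discounts across categories cannot improve her guarantee.

**Remark 2.** Some mechanism earns at least a fraction $\alpha$ of the first-best surplus from every type if and only if $z(\alpha h)\le0$. Theorems 1 and 2 therefore cover the competitive ratio as well.

## 4. Optimal Deterministic Mechanism

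Suppose that $\mathcal X$ has $n$ elements, so that a tariff is a list of posted prices. We can then find $P^\star$ without rounding, even if $\mathcal V$ is infinite, by fixing one price at a time.

At the start of round $k=1,\dots,n$, the outcomes $x_1,\dots,x_{k-1}$ have received prices $p_1,\dots,p_{k-1}$. Let $\mathcal R_k$ be the set of remaining outcomes, and compute
$$U_k(v)=\max_{i<k}\big(v(x_i)-p_i\big),\qquad p_k=\max_{v\in\mathcal V}\ \min\Big\{g(v),\ \max_{x\in\mathcal R_k}v(x)-U_k(v)\Big\}.\tag{6}$$
Let $v^k$ attain the maximum defining $p_k$. Assign the price $p_k$ to an outcome $x_k$ that maximizes $v^k$ over $\mathcal R_k$.

**Theorem 3.** *If $\mathcal X$ is finite, then $P^\star(x_k)=p_k$ for all $k$. If $g=h$ and $\mathcal V$ is a union of $M$ compact convex sets, the procedure requires at most $Mn^3$ convex programs. If these sets are rational polytopes given by linear inequalities, it computes the minimax regret and optimal posted prices exactly in polynomial time.*

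*Proof.* Let $P(x_k)=p_k$.

*Step 1 (safety).* Fix $v$, and let $k$ be the smallest index for which $x_k$ is best. Then $v(x_k)-U_k(v)>p_k$. By (6), we also have $p_k\ge\min\{g(v),v(x_k)-U_k(v)\}$. Hence $p_k\ge g(v)$.

*Step 2 (minimality).* Let $P'$ be safe, and assume inductively that $P'(x_i)\ge p_i$ for $i<k$. Let $y$ be best for $v^k$ under $P'$, with $P'(y)\ge g(v^k)$. If $y\notin\mathcal R_k$, then
$$v^k(y)-P'(y)\le U_k(v^k)\le v^k(x_k)-p_k.$$
If $y\in\mathcal R_k$, then $v^k(y)\le v^k(x_k)$ and $P'(y)\ge g(v^k)\ge p_k$. In both cases,
$$v^k(x_k)-P'(x_k)\le v^k(y)-P'(y)\le v^k(x_k)-p_k,$$
and so $P'(x_k)\ge p_k$.

*Step 3 (complexity).* For $g=h$, the price $p_k$ is the largest optimal value of the programs
$$\max_{t,v}\big\{t:\ v\in\mathcal C,\ \ t\le v(y),\ \ t\le v(x)-v(x_i)+p_i\ \ \forall i<k\big\}.$$
Here $\mathcal C$ ranges over the $M$ convex sets, $y$ over $\mathcal X$, and $x$ over $\mathcal R_k$.

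For polytopes these are linear programs in which earlier prices occur only on the right-hand side. A basic dual solution expresses $p_k$ as an affine function of $p_1,\dots,p_{k-1}$ whose coefficients have size polynomial in the original input. The common denominator of the prices therefore gains polynomially many bits per round. Their magnitudes are controlled too, since (6) gives $|p_k|\le2k\max_{v\in\mathcal V}\|v\|_\infty$ by induction. All programs thus have polynomial size. □

The running time is polynomial in the number of outcomes. For a unit-demand buyer it is therefore polynomial in the number of goods.

For one good with net value in $[a,b]$ and $b>0$, the procedure prices the good at $b$ and the no-sale outcome at $\min\{b/2,b-a\}$. By Theorem 2, an additive buyer with net values in $\prod_j[a_j,b_j]$, where all $b_j>0$, should be offered separate net prices $\max\{a_j,b_j/2\}$. The case $a_j\le0$ is the deterministic theorem of Koçyiğit et al. (2022).

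Because the smallest safe tariff is unique, it inherits every symmetry of the environment. This gives an exact justification for the bundle-size pricing studied by Chu et al. (2011).

**Corollary 2.** *Suppose that the buyer is additive and $\mathcal V\subseteq\mathbb R^J$ is invariant under permutations of the goods. Then some optimal deterministic mechanism has net prices that depend only on bundle size. If $\mathcal V$ is a rational polytope given by linear inequalities, these prices can be computed in polynomial time.*

*Proof.* Permuting the goods preserves $h$-safety, so it leaves $P^\star$ unchanged. Under a tariff that depends only on size, a buyer who takes $k$ goods takes the $k$ most valuable ones. Such a tariff is therefore safe exactly when it is safe in the environment with outcomes $0,\dots,J$ and types $k\mapsto v_1+\dots+v_k$, where $v\in\mathcal V$ and $v_1\ge\dots\ge v_J$. These types form a rational polytope whenever $\mathcal V$ does, and Theorem 3 applies. □

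## 5. Optimal Randomized Mechanism

We begin with a closed form for a unit-demand buyer who can be offered lotteries. Here $h(v)=\max\{0,v_1,\dots,v_J\}$, which we regard as a function on all of $\mathbb R^J$.

Assume that $\mathcal V$ has a greatest element $b$ and contains $[a,b]$ for every $a\in\mathcal V$. This includes all boxes, as well as sets that limit the downward deviations from $b$ by a budget. With bundles as alternatives, it includes a buyer with complements or substitutes who is described by one interval for each bundle. Define
$$\Phi(v)=\int_{1/e}^1h(v-\tau b)\,\frac{d\tau}{\tau}.$$

**Theorem 4.** *For a unit-demand buyer with lotteries and an uncertainty set as above,*
$$z^\star=\frac{h(b)}e-\min_{v\in\mathcal V}\Phi(v).$$
*It is optimal to charge the entry fee $\min_{\mathcal V}\Phi$, draw $\tau$ from $[1/e,1]$ with density $1/\tau$, and let the buyer choose at the net prices $\tau b$. This mechanism and a distribution on $\mathcal V$ with comonotonic values form a saddle point of the expected regret.*

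The density $1/\tau$ comes from Bergemann and Schlag (2008). The lower bound applies the virtual value calculation of Myerson (1981) along a curve, as Zhang (2022) does for additive values.

*Proof.* Let $H=h(b)$, and let $a$ minimize $\Phi$ over $\mathcal V$.

*Step 1 (upper bound).* Assign to each type the lottery and the expected payment that result from his optimal choices. This satisfies (IC), and (IR) holds because his utility is $\Phi(v)-\Phi(a)\ge0$.

For almost every $\tau$, the price he pays is $-\tau\frac{d}{d\tau}h(v-\tau b)$. Its expectation is
$$h(v-b/e)-h(v-b)=h(v-b/e)\ge h(v)-H/e.$$
Including the fee, the regret is at most $H/e-\Phi(a)$.

*Step 2 (a distribution).* The function $f(\tau)=h(a-\tau b)$ on $[0,1]$ is convex, piecewise linear and non-negative. It vanishes at $1$, so its slopes lie in $[-H,0]$. Put $\rho=H$ on $(0,1/e)$ and $\rho=-f'$ on $(1/e,1)$. Apart from finitely many points, $\rho$ is non-increasing and satisfies $0\le -f'\le\rho\le H$. Define
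$$v_j(\tau)=\frac1\tau\int_0^\tau\min\{b_j,\rho(s)\}\,ds,\qquad\tau\in(0,1].$$
Each $v_j$ is Lipschitz and non-increasing, and equals $b_j$ on $(0,1/e]$.

Choose $\sigma\in[0,1]$ such that $\rho\ge b_j$ to its left and $\rho<b_j$ to its right. Then
$$v_j(1)=\sigma b_j+\int_\sigma^1\rho\ \ge\ \sigma b_j+f(\sigma)\ \ge\ a_j.$$
Hence the curve lies in $[a,b]\subseteq\mathcal V$. Drawing $\tau$ uniformly gives a distribution on $\mathcal V$ with comonotonic values.

Let $\pi=\int_0^1\rho$. We have $h(v(\tau))=\tau^{-1}\int_0^\tau\rho$. This equals $H$ for $\tau\le1/e$ and $(\pi-f(\tau))/\tau$ otherwise. The expected first-best surplus is thus $H/e+\pi-\Phi(a)$.

*Step 3 (lower bound).* Take any mechanism, and regard $q$, $m$ and $U$ as functions of $\tau$ along the curve. By (IC), $U$ is Lipschitz and $U'=q^\top v'$ almost everywhere. Therefore, almost everywhere,
$$m=q^\top v-U=q^\top(\tau v)'-(\tau U)'\le\rho-(\tau U)'.$$
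The expected payment is at most $\pi-U(1)\le\pi$, so the expected regret is at least $H/e-\Phi(a)$. Together with Step 1, this proves all claims. □

For $J=1$ and $\mathcal V=[a,b]$ with $a\le0<b$, the formula gives $b/e$. Theorem 2 then recovers the randomized theorem of Koçyiğit et al. (2022).

Under an explicit finite prior, lotteries make unit-demand pricing easier, because the problem becomes a linear program (Briest et al. 2015). Theorem 3 and the next result show that the comparison is reversed for minimax regret over unions of polytopes.

**Theorem 5.** *For a unit-demand buyer with lotteries, computing $z^\star$ is NP-hard when $\mathcal V$ is a finite union of rational polytopes given by linear inequalities.*

*Proof.* It is NP-complete to decide whether the vertices $1,\dots,N$ of a 3-uniform hypergraph can be 2-colored with no monochromatic edge (Lovász 1973). Given an instance, let
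$$\mathcal Y=\{y\in[0,1]^N:\ 1\le y_i+y_j+y_l\le2\text{ for every edge }\{i,j,l\}\}.$$
Put $t_k=N+k$ for $k=1,\dots,N+1$, and $T=t_{N+1}$.

The alternatives are a main good and $2N$ *deterrents* $(k,\beta)$, where $k\le N$ and $\beta\in\{0,1\}$. Type $(t,y)$ has net value $t$ for the main good and $-NT|y_k-\beta|$ for the deterrent $(k,\beta)$. These values are affine in $(t,y)$ for $y\in[0,1]^N$, and $h=t$.

The uncertainty set has one piece $\{(t_k,y):y\in\mathcal Y,\ y_k=\beta\}$ of *level* $k$ for each pair $(k,\beta)$, and one piece $\{T\}\times\mathcal Y$ of level $N+1$. Set
$$r_0=t_1\sum_{k=2}^{N+1}\frac1{t_k}<N,\qquad\gamma=\frac1{2T^2}.$$

*Step 1 (a proper coloring exists).* If $y$ is a proper coloring, all types $(t_k,y)$ belong to $\mathcal V$. Take a mechanism with regret at most $r$. Let $U_k$ be the utility of $(t_k,y)$ and $\theta_k$ his probability of receiving the main good. Deterrents have non-positive values, so $t_k\theta_k\ge U_k+t_k-r$. By (IC), $U_{k+1}\ge U_k+\theta_k$. Combining these inequalities gives
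$$\frac{r-U_k}{t_k}\ge\frac{r-U_{k+1}}{t_{k+1}}+\frac1{t_{k+1}}.$$
Since $U_1\ge0$ and $U_{N+1}\le r$, summation yields $r\ge r_0$.

*Step 2 (no proper coloring exists).* Put $r=r_0-\gamma t_1\in(0,N)$ and $t_0=r$. A *path* is a sequence of pieces with levels $k_1<\dots<k_s$, where we set $k_0=0$. It is *full* if it visits every level. Define
$$\theta=\sum_{i=1}^s\frac{t_{k_i}-t_{k_{i-1}}}{t_{k_i}}.$$
A full path has $\theta=1+\gamma$. In general, $\theta$ is the integral of a step function that equals $1/t_{k_i}$ on $(t_{k_{i-1}},t_{k_i}]$ and vanishes beyond $t_{k_s}$. This function is nowhere larger than that of a full path. If level $k$ is missing, it is smaller by at least $1/T^2$ on $(t_{k-1},t_k]$, an interval of length at least one. Thus $\theta\le1-\gamma$ for every path that is not full.

Offer one menu entry for each path, at price $t_{k_s}-r$. A full path delivers the main good with certainty. Any other path delivers the main good with probability $\theta$, and delivers the deterrent $(k,\beta)$ with probability $\gamma/N$ for each piece $(k,\beta)$ on the path. These lotteries are feasible, and the empty path is the free no-sale outcome.

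Consider a type $(t_k,y)$ and a path ending below level $k$. Extend the path by a piece containing this type. If the extension is not full, he is indifferent between the two entries: the added probability of the main good is worth exactly the price increase, and any added deterrent is worth zero to him.

If the extension is full, the deterrents of the original path specify a coloring $\beta\in\{0,1\}^N$. Relative to indifference, he loses $\gamma T$ because he receives the main good with probability $1$ instead of $1+\gamma$. He gains $\gamma T\|y-\beta\|_1$ because the deterrents are removed. Some edge is monochromatic under $\beta$, so $\|y-\beta\|_1\ge1$, and he weakly prefers the extension.

Hence the most expensive best entry of a level-$k$ type costs at least $t_k-r$. It follows that $z^\star\le r_0-\gamma t_1$, which distinguishes the two cases. □

We do not know whether hardness persists for a single polytope. Approximation is possible, however, because convexity allows one lottery to replace the choices of a whole set of types.

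Let $\mathcal X\subseteq\mathbb R^J$ be convex, with $o=0$ and $v(x)=x^\top v$. Suppose that $\mathcal V$ is a union of compact convex sets $\mathcal C_1,\dots,\mathcal C_M$, on each of which $h$ is affine. Fix an integer $K\ge1$, and put
$$\Delta=\max_{\mathcal V}h-\min_{\mathcal V}h,\qquad s_k=\min_{\mathcal V}h+(k-1)\frac\Delta K,\qquad\mathcal C_{i,k}=\{v\in\mathcal C_i:h(v)\ge s_k\}.$$
Index menu entries $(x_\sigma,p_\sigma)$ by words $\sigma$ of length at most $K$ over $\{1,\dots,M\}$. The empty word has entry $(0,0)$. Consider the convex program that minimizes $r$ subject to
$$x_{\sigma i}\in\mathcal X,\qquad p_{\sigma i}\ge s_k-r,\qquad(x_{\sigma i}-x_\sigma)^\top v\ge p_{\sigma i}-p_\sigma\quad\forall v\in\mathcal C_{i,k}\tag{7}$$
for all $k\le K$, all words $\sigma$ of length $k-1$ and all $i\le M$. For $M=1$, the entries form a chain in which only neighbors are compared, much as in the informationally robust mechanisms of Brooks and Du (2024).

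**Theorem 6.** *Under these assumptions, (7) is feasible with $r=z^\star$, and every feasible solution is a menu with regret at most $r+\Delta/K$. Thus $M+\dots+M^K$ entries, besides the no-sale outcome, achieve regret at most $z^\star+\Delta/K$.*

*Proof.* Take a feasible solution and $v\in\mathcal C_i$. Let $k\le K$ be the largest index with $s_k\le h(v)$. Among his best entries, choose one whose word $\sigma$ is longest. If its length were less than $k$, he would weakly prefer $\sigma i$, a contradiction. Hence $p_\sigma\ge s_k-r\ge h(v)-r-\Delta/K$.

For feasibility, let $P=P^\star-z^\star$, where $P^\star$ is the smallest $h$-safe tariff. By Theorem 1, $P$ is a uniform limit of maxima of affine functions, so it is convex, and $P(0)=0$. We construct the entries recursively while maintaining $p_\sigma\ge P(x_\sigma)$.

Fix $\sigma$ of length $k-1$ and an index $i$, and put $\bar P=\max\{P,s_k-z^\star\}$. By safety, every $v\in\mathcal C_{i,k}$ satisfies
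$$\max_{x\in\mathcal X}\big(x^\top v-\bar P(x)\big)=u_P(v)\ge x_\sigma^\top v-p_\sigma.$$
The continuous function $(x-x_\sigma)^\top v-\bar P(x)+p_\sigma$ is concave in $x$ and affine in $v$. By the minimax theorem, a single $x$ makes it non-negative on all of $\mathcal C_{i,k}$. If that set is empty, any $x$ will do. Take $(x_{\sigma i},p_{\sigma i})=(x,\bar P(x))$. □

For polyhedral data, dualizing the last constraint of (7) gives a linear program of size polynomial in the input and the number of words. In the setting of Theorem 5, we can split each polytope into $J+1$ parts on which $h$ is affine. An additive error of $\varepsilon\Delta$ is then achievable in polynomial time for every fixed $\varepsilon>0$.

Koçyiğit et al. (2022) find that, on their boxes, prohibiting lotteries multiplies the regret by $e/2$. Our last result gives the sharp constant for convex sets of non-negative net values, together with a menu size that is independent of the number of goods.

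**Corollary 3.** *Let the buyer be additive, let $\mathcal V\subseteq\mathbb R^J_+$ be compact and convex, and let $z^\star$ be the minimax regret with lotteries.*

*(i) For every $K\ge1$, some menu of $K$ lotteries has regret at most $(1+e/K)z^\star$.*

*(ii) A single price for the grand bundle has regret at most $ez^\star$. No smaller constant holds for all such $\mathcal V$, even with two goods and arbitrary deterministic mechanisms.*

*Proof.* Here $h(v)=\mathbf 1^\top v$ on $\mathcal V$, so Theorem 6 applies with $M=1$. Selling the grand bundle at price $\min h$ has regret $\Delta$. Both upper bounds therefore follow if $\Delta\le ez^\star$.

Let $a$ and $b$ minimize and maximize $h$. Restrict a mechanism with regret at most $r$ to the types $a+s(b-a)$, $s\in[0,1]$. Its utility is Lipschitz in $s$, with $U'=q^\top(b-a)$ almost everywhere. Hence
$$h(a)+s\Delta-r\le m=q^\top a+sU'-U\le h(a)+sU'-U.$$
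This gives $(U/s)'\ge\Delta/s-r/s^2$. Integrating over $[1/e,1]$ yields
$$U(1)-eU(1/e)\ge\Delta-(e-1)r.$$
Since $U(1)\le r$ and $U(1/e)\ge0$, we obtain $\Delta\le er$.

For sharpness, fix $\eta\in(0,1/2)$ and let $\mathcal V=\{(1-s,(1+\eta)s):s\in[0,1]\}$, so that $h=1+\eta s$. For $y\in[0,1]$, the lottery $(1,(1+\eta y)/(1+\eta))$ is worth $1+y\eta s$. The seller can therefore charge $1$ and use $y$ to run the optimal one-good mechanism for values in $[0,\eta]$. Thus $z^\star\le\eta/e$.

A deterministic mechanism with regret below $\eta$ must give both goods to the types $s=\eta$ and $s=1-\eta$, because each of them values each good at $\eta$ or more. They then pay the same amount, which is at most $1+\eta^2$. The regret at $s=1-\eta$ is at least $\eta(1-2\eta)$. Every deterministic mechanism therefore has regret at least $e(1-2\eta)z^\star$, and letting $\eta\downarrow0$ completes the proof. □

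## References

Babaioff M, Feldman M, Gonczarowski YA, Lucier B, Talgam-Cohen I (2020) Escaping cannibalization? Correlation-robust pricing for a unit-demand buyer. *Proceedings of the 21st ACM Conference on Economics and Computation*.

Bergemann D, Schlag K (2008) Pricing without priors. *Journal of the European Economic Association* 6(2-3):560–569.

Briest P, Chawla S, Kleinberg R, Weinberg SM (2015) Pricing lotteries. *Journal of Economic Theory* 156:144–174.

Brooks B, Du S (2024) On the structure of informationally robust optimal mechanisms. *Econometrica* 92(5):1391–1438.

Carroll G (2017) Robustness and separation in multidimensional screening. *Econometrica* 85(2):453–488.

Che YK, Zhong W (2021) Robustly optimal mechanisms for selling multiple goods. arXiv:2105.02828.

Chu CS, Leslie P, Sorensen A (2011) Bundle-size pricing as an approximation to mixed bundling. *American Economic Review* 101(1):263–303.

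Daskalakis C, Deckelbaum A, Tzamos C (2014) The complexity of optimal mechanism design. *Proceedings of the 25th Annual ACM-SIAM Symposium on Discrete Algorithms*, 1302–1318.

Dijkstra EW (1959) A note on two problems in connexion with graphs. *Numerische Mathematik* 1:269–271.

Drwal M (2016) Optimal design of robust combinatorial mechanisms for substitutable goods. arXiv:1605.01220.

Engers M (1987) Signalling with many signals. *Econometrica* 55(3):663–674.

Gravin N, Lu P (2018) Separation in correlation-robust monopolist problem with budget. *Proceedings of the 29th Annual ACM-SIAM Symposium on Discrete Algorithms*, 2069–2080.

Guesnerie R, Seade J (1982) Nonlinear pricing in a finite economy. *Journal of Public Economics* 17(2):157–179.

Guruswami V, Hartline JD, Karlin AR, Kempe D, Kenyon C, McSherry F (2005) On profit-maximizing envy-free pricing. *Proceedings of the 16th Annual ACM-SIAM Symposium on Discrete Algorithms*, 1164–1173.

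Hart S, Nisan N (2019) Selling multiple correlated goods: Revenue maximization and menu-size complexity. *Journal of Economic Theory* 183:991–1029.

Kellerer HG (1984) Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 67:399–432.

Koçyiğit Ç, Kuhn D, Rujeerapaiboon N (2024) Regret minimization and separation in multi-bidder, multi-item auctions. *INFORMS Journal on Computing*.

Koçyiğit Ç, Rujeerapaiboon N, Kuhn D (2022) Robust multidimensional pricing: Separation without regret. *Mathematical Programming* 196:841–874.

Lovász L (1973) Coverings and colorings of hypergraphs. *Proceedings of the 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 3–12.

Maskin E, Tirole J (1992) The principal-agent relationship with an informed principal, II: Common values. *Econometrica* 60(1):1–42.

Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

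Riley JG (1979) Informational equilibrium. *Econometrica* 47(2):331–359.

Wang S (2024) Semi-separable mechanisms in multi-item robust screening. arXiv:2408.13580.

Zhang W (2022) Auctioning multiple goods without priors. arXiv:2204.13726.
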